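\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, fullpage}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}\,}

\begin{document}
\title{Lower bounds in inverse Littlewood-Offord problems for quasi-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K\subseteq\R^d$ be the unit ball of a symmetric quasi-norm, and let $\rho$ be the largest probability that a sum of $n$ vectors with independent random signs lies in a translate of $RK$. Friedland, Giladi and Gu\'edon showed that if $\rho$ is large, then most of the vectors are near a hyperplane and near a generalised arithmetic progression. We construct examples limiting both conclusions for every $K$, and show that they are extremal up to factors $C^d$, with $C$ depending only on the quasi-triangle constant.

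First, if $K$ is in L\"owner position and at least $k\ge d$ vectors are at $K$-distance at least $1$ from each hyperplane, the largest possible $\rho$ is $\gamma_d(RK/\sqrt k)/\gamma_d(RK/\sqrt d)$, where $\gamma_d$ is the gaussian measure. Second, let $d\ge2$, $\rho\ge n^{-A}$, $n^\eps\le n'\le n/2$ and $\delta\le d^{-1/2}$, with $n$ large. To approximate all but $n'$ vectors within $\delta R/\sqrt{n'}$ by a progression of rank $r$ and size at most $\Gamma\,(n')^{(d-r)/2}/\rho$, the best constant $\Gamma$ is $(\sqrt{\log d}/\delta)^d$, up to a further factor depending on $A$ and $\eps$. If the progression must contain a dilate of $\{-1,1\}^d$, then $\Gamma\ge(c\sqrt{d/\log d}/\delta)^d$.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Background}
Call $K\subseteq\R^d$ a \emph{quasi-ball} if it is compact, centrally symmetric and star-shaped, with the origin in its interior. Its gauge satisfies $\|x+y\|_K\le C_K(\|x\|_K+\|y\|_K)$ for a least constant $C_K\ge1$. For a multiset $V=\{v_1,\dots,v_n\}\subseteq\R^d$ and independent symmetric signs $\eta_j$, put
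\[
X_V=\sum_{j=1}^n\eta_jv_j,\qquad \rho_R^K(X_V)=\sup_{x\in\R^d}\p\big(X_V\in x+RK\big).
\]
Inverse Littlewood-Offord theorems describe $V$ when this probability is large. In the Euclidean case, most vectors are near a hyperplane by results of Hal\'asz~\cite{Hal77} and Tao and Vu~\cite{TV12}, and near a short arithmetic progression by a result of Nguyen and Vu~\cite{NV11}. Friedland, Giladi and Gu\'edon~\cite{FGG15} extended both statements to quasi-norms. Their estimates involve the parameters
\[
\kappa(K)=C_K\sqrt{\frac2\pi}\left(\frac{\mu_d(K)}{\gamma_d(K)}\right)^{1/d},\qquad \omega_p(K)=\inf\big\{t>0~\big|~B_p^d\subseteq tK\big\},
\]
where $\mu_d$ is the Lebesgue measure and $\gamma_d$ the standard gaussian measure.

All quasi-norms on $\R^d$ are equivalent, so what such an extension adds is the dependence on $K$ and $d$. This leads to the following question.

\medskip
\begin{center}
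\emph{For a given $K$, what is the best dependence on $K$ and $d$ in these two theorems?}
\end{center}
\medskip

We answer it up to factors exponential in $d$, in the ranges stated below. For hyperplanes (Section~\ref{sec hyper}), the extremal configuration consists of a gaussian sample in the long directions of $K$ and an expander code in the short ones. The answer is expressed by the function $t\mapsto\kappa(tK)$, whose study was proposed in~\cite{FGG15}. For progressions (Section~\ref{sec gap}), the optimal constant grows faster than exponentially in $d$, and depends on $K$ only through $C_K$. Section~\ref{sec compare} relates this to earlier work, and Sections~\ref{sec proof hyper}--\ref{sec proof upper} contain the proofs.

\subsection*{Notations}
The letters $C,c$ stand for positive absolute constants, and $C(\cdot),c(\cdot)$ for constants depending only on the indicated parameters. We write $a\lesssim b$ if $a\le C(C_K)^d\,b$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The Euclidean norm is $|x|$, the orthogonal projection onto $E$ is $P_E$, and $N(S,T)$ is the number of translates of $T$ needed to cover $S$. We put $h_S(\theta)=\sup_{x\in S}\langle x,\theta\rangle$ and $\dist_K(v,S)=\inf_{s\in S}\|v-s\|_K$. Hyperplanes pass through the origin, and
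\begin{align}\label{dist}
\dist_K(v,\theta^\perp)=|\langle v,\theta\rangle|/h_K(\theta).
\end{align}
We say that $K$ is in \emph{L\"owner position} if $B_2^d$ is the ellipsoid of least volume containing it. Every quasi-ball has a linear image in this position.

\section{Statement of the main results}
\subsection{Concentration near a hyperplane}\label{sec hyper}

\begin{defin}
A finite multiset $V$ is \emph{$k$-spread} with respect to $K$ if for every hyperplane $H$, at least $k$ elements $v\in V$ satisfy $\dist_K(v,H)\ge1$. Let $\mathcal H_R^K(k)$ be the supremum of $\rho_R^K(X_V)$ over all such $V$.
\end{defin}

The quantity $\mathcal H_R^K(k)$ is unchanged if $K$ is replaced by a linear image. Our upper bound for it rests on the following proposition.

\begin{prop}\label{prop hyper}
Let $K\subseteq\R^d$ be a quasi-ball, let $k\ge d$, and let $V$ be $k$-spread with respect to $K$. Then there is a centred ellipsoid $\mathcal E\supseteq K$ such that $\rho_d^{\mathcal E}(X_V)\le(8ed/k)^{d/2}$.
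\end{prop}

\begin{thm}\label{thm hyper}
Let $K\subseteq\R^d$ be a quasi-ball in L\"owner position. For all integers $k\ge d$ and all $R>0$,
\begin{align}\label{formula}
\mathcal H_R^K(k)\asymp\frac{\gamma_d(RK/\sqrt k)}{\gamma_d(RK/\sqrt d)}=\left(\frac dk\right)^{d/2}\left(\frac{\kappa(RK/\sqrt d)}{\kappa(RK/\sqrt k)}\right)^d.
\end{align}
\end{thm}

In inverse form, this reads as follows.

\begin{cor}\label{cor hyper}
Let $K$ be as in Theorem~\ref{thm hyper}, let $t,R>0$ and $k\ge d$.
\begin{enumerate}
\item If $\rho_R^K(X_V)\ge\big(C(C_K)\kappa(tK)\big)^d(d/k)^{d/2}$, then all but at most $k$ elements of $V$ are within $K$-distance $R/(t\sqrt d)$ of some hyperplane.
\item If also $k\ge t^2$, there is $V$ with $\rho_R^K(X_V)\ge\big(c(C_K)\kappa(tK)\big)^d(d/k)^{d/2}$ which has, for every hyperplane, at least $k$ elements at $K$-distance at least $R/(t\sqrt d)$ from it.
\end{enumerate}
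\end{cor}

\subsection{Approximate arithmetic progression}\label{sec gap}

\begin{defin}
A \emph{generalised arithmetic progression} (GAP) of rank $r$ is a set
\[
Q=\Big\{\sum_{i=1}^rx_ig_i~\Big|~x_i\in\Z,~|x_i|\le L_i\Big\}
\]
with generators $g_i\in\R^d$ and integers $L_i\ge0$. Given $K$, $R$ and $n'$, we say that $Q$ \emph{$\delta$-approximates} $V$ if all but at most $n'$ elements $v\in V$ satisfy $\dist_K(v,Q)\le\delta R/\sqrt{n'}$.
\end{defin}

A single example gives two lower bounds.

\begin{thm}\label{thm lower}
Let $d\ge2$, let $K\subseteq\R^d$ be a quasi-ball, and let $\delta,R>0$. For all integers $n'\ge C(K,\delta)$ and $n\ge2n'$ there is a multiset $V$ of size $n$ with $\rho=\rho_R^K(X_V)\ge c(K,\delta)$ and the following properties.
\begin{enumerate}
\item\label{low 1} {\bf Arbitrary progressions:} Every GAP $Q$, of any rank $r$, which $\delta$-approximates $V$ satisfies
\[
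|Q|\ge\left(\frac{c\sqrt{\log d}}{\delta}\right)^d\frac{(n')^{(d-r)/2}}{\rho}.
\]
\item\label{low 2} {\bf Progressions containing a cube:} If moreover $\{-h,h\}^d\subseteq Q$ for some $h>0$, then
\[
|Q|\ge\left(\frac{c\sqrt{d/\log d}}{\delta}\right)^d\frac{(n')^{(d-r)/2}}{\rho}.
\]
\end{enumerate}
\end{thm}

This example satisfies $\rho\ge n^{-A}$ for every fixed $A>0$ once $n$ is large. The next theorem shows that Part~\ref{low 1} is sharp when $\delta\le d^{-1/2}$.

\begin{thm}\label{thm upper}
Let $d\ge2$, let $K\subseteq\R^d$ be a quasi-ball, and let $A,R>0$, $0<\eps<1$ and $0<\delta\le d^{-1/2}$. Assume that $n\ge C(K,A,\eps)$, that $n^\eps\le n'\le n$, and that $V$ is a multiset of size $n$ with $\rho=\rho_R^K(X_V)\ge n^{-A}$. Then $V$ is $\delta$-approximated by a GAP $Q$ of rank $r\in[d,\,d+2A/\eps]$ such that
\[
|Q|\le C(A,\eps)\left(\frac{C(C_K)\sqrt{\log d}}{\delta}\right)^d\frac{(n')^{(d-r)/2}}{\rho}.
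\]
\end{thm}

\subsection{Comparing previous and new results}\label{sec compare}
The theorems of~\cite{FGG15} allow non-symmetric bodies and more general variables $\eta_j$. Our examples therefore fall within their scope, while our upper bounds are proved only in the setting above.

Applied to $tK$, Theorem~2.1 of~\cite{FGG15} has a hypothesis of the same form as Corollary~\ref{cor hyper}, and gives the distance $\omega_2(K)R/t$. In L\"owner position $\omega_2(K)\ge1$. Thus the distance can be divided by $\sqrt d\,\omega_2(K)$, and after that the threshold cannot be lowered by more than $C(C_K)^d$.

For $K=B_p^d$ with $0<p\le\infty$ and $q=\min\{p,2\}$, formula~\eqref{product} below holds with $b_i=d^{-1/q}$. Up to constants depending on $p$, it gives
\[
\mathcal H_R^{B_p^d}(k)^{1/d}\approx\min\Big\{1,\,k^{-1/2}\max\big\{\sqrt d,\,Rd^{-1/q}\big\}\Big\}.
\]
So at the threshold $(C(p)d/k)^{d/2}$ the optimal distance has order $Rd^{-1/2-1/q}$. This is $R/d$ for the cube and $Rd^{-3/2}$ for $B_1^d$, where the best dilation in~\cite{FGG15} gives $R$ and $Rd^{-1/2}$. In particular, for $p<1$ the optimal distance becomes smaller as convexity is lost.

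For atoms, the bound $(Cd/k)^{d/2}$ was also obtained by Ferber, Jain and Zhao~\cite{FJZ18}, improving on Howard and Oskolkov. Their extremal example, repeated coordinate vectors, is sharp for their hypothesis on disjoint bases. Among $k$-spread sets it gives only $(c/k)^{d/2}$.

Theorem~2.9 of~\cite{NV11} and Theorem~2.2 of~\cite{FGG15} give $|Q|\le\Gamma\,(n')^{(d-r)/2}/\rho$ with unspecified $\Gamma$. Their accuracy may lose a power of $\log n$, and in both $Q$ contains a discrete cube. When that loss is absent, the accuracy in~\cite{FGG15} corresponds to $\delta$ of order $\omega_\infty(K)/d$. The proof there produces the factor $(C\kappa(K)d^{3/2})^d$, times the constant of a Freiman type theorem, for which~\cite{NV11} gives a triple exponential bound.

For $K=B_\infty^d$ and $\delta=1/d$, Part~\ref{low 2} of Theorem~\ref{thm lower} shows that this $d^{3/2}$ is necessary, up to $\sqrt{\log d}$, as long as $Q$ has to contain a cube. Without that requirement it can be replaced by $d\sqrt{\log d}$, and by nothing of smaller order.

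Explicit bounds of a different form, using products of one-dimensional progressions, are given by G\"otze and Zaitsev~\cite{GZ23}. Superexponential losses in passing from convex progressions to GAPs appear in the work of Lovett and Regev~\cite{LR17} and in discrete John theorems, see~\cite{Sol26}. There the points to be covered lie in a given lattice, whereas here $Q$ may use any lattice.

\begin{remark}
Theorem~\ref{thm lower} concerns fixed $\delta$, and says nothing about accuracies which lose a power of $\log n$. Theorem~\ref{thm upper} does not assert that $Q$ is proper, and does not bound its generators. We do not know whether Part~\ref{low 2} is sharp, or whether Part~\ref{low 1} is sharp for $\delta$ of order $1$.
\end{remark}

\section{Proof of Proposition~\ref{prop hyper} and Theorem~\ref{thm hyper}}\label{sec proof hyper}

Bastero, Bernu\'es and Pe\~na~\cite[Section~2]{BBP95} extended Milman's ellipsoid theorem to $p$-convex bodies. Together with the Aoki-Rolewicz theorem, their result gives for every quasi-ball $K$ an ellipsoid $\mathcal D$ with $N(K,\mathcal D)\lesssim1$ and $N(\mathcal D,K)\lesssim1$.

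\begin{lem}\label{lem box}
In some orthonormal basis there is a box $\Pi=\prod_i[-b_i,b_i]$ such that $N(K,\Pi)\lesssim1$ and $N(\Pi,K)\lesssim1$. For any such box and any $t>0$ we have $\gamma_d(tK)\asymp\prod_i\min\{1,tb_i\}$.
\end{lem}

\begin{proof}
Let $\sqrt d\,b_i$ be the semi-axes of $\mathcal D$. The first claim follows from $B_\infty^d\subseteq\sqrt dB_2^d$ and $N(\sqrt dB_2^d,B_\infty^d)\le C^d$.

For the second it suffices, by scaling, to show that $\gamma_d(K)\asymp\gamma_d(\Pi)$. Translation does not increase the gaussian measure of $\Pi$, so $\gamma_d(K)\lesssim\gamma_d(\Pi)$. Conversely, let $L=K/(2C_K)$ and $\phi(x)=\mu_d(L\cap(L+x))/\mu_d(L)$. Then $\phi\le\mathbf 1_K$ and $\int\phi=\mu_d(L)$. The function $\phi*\gamma_d$ is positive definite, so it is largest at the origin. Therefore
\[
\gamma_d(K)\ge(\phi*\gamma_d)(0)\ge\frac1{\mu_d(K+\Pi)}\int_{K+\Pi}\phi*\gamma_d\ge\frac{\mu_d(L)\gamma_d(\Pi)}{\mu_d(K+\Pi)}\gtrsim\gamma_d(\Pi).\qedhere
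\]
\end{proof}

We now construct the two parts of the example. The first uses the unique neighbour argument for expander codes~\cite{SS96}.

\begin{lem}\label{lem code}
Let $1\le m\le k$. There is a multiset $V\subseteq\R^m$ which is $k$-spread with respect to $2B_2^m$ and satisfies $\max_x\p(X_V=x)\ge(cm/k)^{m/2}$.
\end{lem}

\begin{proof}
Form an $m\times2m$ matrix $H$ by adding $1$, in each column, to six independently and uniformly chosen entries of the zero matrix. The probability that for some $1\le s\le m/100$ some $s$ columns hit at most $3s$ rows is at most
\[
\sum_{1\le s\le m/100}\binom{2m}s\binom m{3s}\left(\frac{3s}m\right)^{6s}\le\sum_{1\le s\le m/100}\left(\frac{54e^4s^2}{m^2}\right)^s<1.
\]
Fix $H$ outside this event. Any non-empty set of at most $m/100$ columns then hits some row exactly once. So every non-zero vector in $\ker H$ has more than $m/100$ non-zero coordinates. Replacing redundant rows by distinct coordinate vectors only shrinks the kernel. We may thus assume that $H$ has rank $m$ and column sums at most $7$.

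Let $E=\ker H\cong\R^m$ and $\ell=\lceil100k/m\rceil$, and let $V$ consist of $\ell$ copies of each of $P_Ee_1,\dots,P_Ee_{2m}$. For $\theta\in E$ we have $\langle P_Ee_j,\theta\rangle=\theta_j$, so each hyperplane of $E$ misses at least $k$ elements of $V$. By compactness of the sphere, a large dilate of $V$ is $k$-spread with respect to $2B_2^m$. Dilation does not change the size of the atoms.

We have $X_V=P_Ez$, where $z\in\Z^{2m}$ satisfies $|z|\le2\sqrt{m\ell}$ with probability at least $1/2$. For each such $z$, the points $z+H^Ty$ with $y\in\Z^m\cap[0,\sqrt\ell]^m$ are at least $\ell^{m/2}$ distinct integer points with the same projection. They lie in $12\sqrt{m\ell}\,B_2^{2m}$, which contains at most $(C\ell)^m$ integer points. Hence half of the mass of $X_V$ is carried by at most $C^m\ell^{m/2}$ points.
\end{proof}

\begin{lem}\label{lem sample}
Let $1\le m\le k$. There is a multiset $V\subseteq\R^m$ which is $k$-spread with respect to $2B_2^m$ and satisfies $\rho_1^{\Pi}(X_V)\ge c^m\prod_i\min\{1,a_i/\sqrt k\}$ for every box $\Pi=\prod_i[-a_i,a_i]$.
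\end{lem}

\begin{proof}
Take $n=C_1k$ independent centred gaussian vectors with covariance $16I$. For a unit vector $\theta$, the set $\{x~|~|\langle x,\theta\rangle|\ge2\}$ has probability more than $0.6$, and these sets form a class of VC dimension at most $Cm$. By the Vapnik-Chervonenkis inequality, the expected largest deviation of their empirical frequencies is at most $C\sqrt{m/n}$. So for a large absolute constant $C_1$, some sample $V$ is $k$-spread and satisfies $\sum_j|v_j|^2\le Ckm$.

Then $|X_V|\le C\sqrt{km}$ with probability at least $1/2$. This ball is covered by $C^m$ translates of $\sqrt kB_\infty^m$, and each of these by $\prod_i\lceil\sqrt k/a_i\rceil$ translates of $\Pi$.
\end{proof}

The position used in the next proof is an $M$-estimator of scatter~\cite{KT91}, related to the radial isotropic position of Barthe~\cite{Bar98}. For an earlier use of the Brascamp-Lieb inequality in small ball estimates, see~\cite{LPP16}.

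\begin{proof}[Proof of Proposition~\ref{prop hyper}]
Discard the zero vectors. For positive definite $S$, let
\[
\Phi(S)=\sum_j\log\big(1+\langle Sv_j,v_j\rangle/d\big)-\frac k{4d}\log\det S.
\]
After removing fewer than $k$ elements, $V$ still spans $\R^d$. So $V$ contains $\lceil k/d\rceil$ disjoint bases. By Hadamard's inequality, a basis with matrix $B$ contributes to the sum at least $\log\det(I+B^TSB/d)\ge\log\det(I+S)-C(V)$. Hence $\Phi(S)\to\infty$ when an eigenvalue of $S$ tends to $0$ or $\infty$, and $\Phi$ has a minimiser $S$. Applying $S^{1/2}$ to $V$ and $K$, we may assume that $S=I$. The derivative of $\Phi$ vanishes there, which gives
\begin{align}\label{isotropy}
\sum_j\frac{v_j\otimes v_j}{d+|v_j|^2}=\frac k{4d}\,I.
\end{align}
Taking traces, at most $k/2$ vectors have $|v_j|^2\ge d$. By~\eqref{dist}, for each unit $\theta$ at least $k/2$ of the other vectors satisfy $|\langle v_j,\theta\rangle|\ge h_K(\theta)$. Then~\eqref{isotropy} gives $\frac k2\cdot\frac{h_K(\theta)^2}{2d}\le\frac k{4d}$. Thus $K\subseteq B_2^d$, and we take $\mathcal E=B_2^d$.

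Put $u_j=v_j/|v_j|$ and $c_j=4d|v_j|^2/(k(d+|v_j|^2))$. Then $\sum_jc_ju_j\otimes u_j=I$ and $\sum_jc_j=d$. The geometric Brascamp-Lieb inequality~\cite{Bal89} states that $\int\prod_jf_j(\langle\xi,u_j\rangle)^{c_j}d\xi\le\prod_j(\int f_j)^{c_j}$ for $f_j\ge0$. Bound the indicator of $dB_2^d$ by $e^{d/2-|x|^2/2d}$ and use Fourier inversion to get
\[
\rho_d^{\mathcal E}(X_V)\le\left(\frac{ed}{2\pi}\right)^{d/2}\int_{\R^d}\prod_j|\cos\langle\xi,v_j\rangle|\,e^{-d|\xi|^2/2}d\xi\le\left(\frac{ed}{2\pi}\right)^{d/2}\prod_jJ_j^{c_j},
\]
where $J_j=\int_\R|\cos(t|v_j|)|^{1/c_j}e^{-dt^2/2}dt$.

Since $\cos a\le e^{-a^2/2}$ for $|a|\le\pi/2$, the periodic factor has integral at most $\sqrt{2\pi c_j}/|v_j|$ over a period. The sum of $e^{-dt^2/2}$ over any translate of $(\pi/|v_j|)\Z$ is at most $1+|v_j|/\sqrt d$. Hence
\[
J_j\le\sqrt{\frac{8\pi d}{k(d+|v_j|^2)}}\left(1+\frac{|v_j|}{\sqrt d}\right)\le\sqrt{\frac{16\pi}k},
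\]
and the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm hyper}]
The equality in~\eqref{formula} is the definition of $\kappa$. By Lemma~\ref{lem box} we have $\rho_R^K\asymp\rho_R^\Pi$, and it remains to prove that
\begin{align}\label{product}
\mathcal H_R^K(k)\asymp\prod_{i=1}^d\min\Big\{1,\,k^{-1/2}\max\big\{\sqrt d,\,Rb_i\big\}\Big\}.
\end{align}
We will use that $(d/m)^m\le e^d$ for $1\le m\le d$.

\emph{Lower bound.} Let $F_1$ be spanned by the $m$ axes with $Rb_i\le\sqrt d$, and let $F_2=F_1^\perp$. Place the multiset of Lemma~\ref{lem code} in $F_1$ and that of Lemma~\ref{lem sample} in $F_2$, omitting a part whose subspace is trivial. Let $V$ be the union. A unit vector $\theta$ has a projection of length at least $1/2$ on one of the two subspaces. So at least $k$ elements satisfy $|\langle v,\theta\rangle|\ge1\ge h_K(\theta)$, and $V$ is $k$-spread. The two components of $X_V$ are independent, whence
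\[
\rho_R^\Pi(X_V)\ge c^d\left(\frac dk\right)^{m/2}\prod_{Rb_i>\sqrt d}\min\big\{1,Rb_i/\sqrt k\big\}.
\]
This is the required bound.

\emph{Upper bound.} Let $V$ be $k$-spread, and let $F$ be spanned by the axes with $Rb_i\le\sqrt k$. We may assume that $m=\dim F\ge1$. By~\eqref{dist}, $P_FV$ is $k$-spread with respect to $P_FK$. Proposition~\ref{prop hyper} gives an ellipsoid $\mathcal E\supseteq P_FK$ in $F$ with $\rho_m^{\mathcal E}(P_FX_V)\le(8em/k)^{m/2}$.

Let $a_1,\dots,a_m$ be the semi-axes of $\mathcal E$. The quadratic form $\frac12(|x|^2+\|P_Fx\|_{\mathcal E}^2)$ is at most $1$ on $K$. Since $K$ is in L\"owner position, this form has determinant at most $1$, that is, $\prod_i(1+a_i^{-2})\le2^d$. In the axes of $\mathcal E$, the set $m\mathcal E$ contains the box with half-sides $\sqrt m\,a_i$. Therefore
\[
N\big(\sqrt{dm}\,B_2^m,\,m\mathcal E\big)\le C^m\prod_{i=1}^m\Big\lceil\sqrt{d/m}\,a_i^{-1}\Big\rceil\le C^d.
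\]
So $P_FX_V$ lies in any given cube of half-side $\sqrt d$ with probability at most $C^d(d/k)^{m/2}$. Finally, $RP_F\Pi$ is covered by $\prod_{Rb_i\le\sqrt k}\lceil Rb_i/\sqrt d\rceil$ such cubes. This proves~\eqref{product}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor hyper}]
Multiply $V$ by $t\sqrt d/R$ and apply Theorem~\ref{thm hyper} with radius $t\sqrt d$. Bounding the gaussian density shows that $\kappa(sK)\ge2C_K$ for all $s>0$, and that $\kappa(sK)\le2\sqrt e\,C_K$ for $s\le\sqrt d$. Use this with $s=t\sqrt{d/k}$.
\end{proof}

\section{Proof of Theorem~\ref{thm lower}}\label{sec proof lower}

Let $q=(\log d)/d$, and let $\nu$ be the law of the vector with coordinates
\[
\zeta_i=G_i+q^{-1/2}\beta_iG_i',\qquad i\le d.
\]
Here $G_i,G_i'$ are standard gaussian, $\beta_i$ is a $\{0,1\}$ variable with mean $q$, and all are independent. Thus $\E\zeta_i^2=2$, and $\nu$ is a mixture of translates of $\gamma_d$. The rare large coordinates are needed only for Part~\ref{low 2}.

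\begin{lem}\label{lem lattice}
There is $\tau=\tau(d)>0$ with the following property. Let $S\subseteq\tau B_2^d$ be compact, and let $Q$ be a GAP of rank at most $d$ with $\nu(Q+S)\ge0.4$. Then $Q$ has $d$ independent generators $g_i$, and the parallelepiped $\Pi=\sum_i[-L_i,L_i]g_i$ satisfies
\[
\Pi\supseteq\tfrac14B_2^d,\qquad\nu(2\Pi)\ge0.4,\qquad|Q|\ge\frac{\mu_d(\Pi)}{5\mu_d(S)}.
\]
\end{lem}

\begin{proof}
A slab of half-width $u$ has $\nu$-measure at most $0.8u$. Since $Q+S\subseteq\Pi+\tau B_2^d$, we get $h_\Pi(\theta)+\tau\ge1/2$ for every unit $\theta$. For $\tau\le1/4$ this gives $\Pi\supseteq\frac14B_2^d$. So the generators form a basis, and $Q+S\subseteq2\Pi$.

Let $\Lambda$ be the lattice spanned by the $g_i$, and let $a\ne0$ belong to its dual $\Lambda^*$. On $\Lambda+S$, the coordinate in direction $a$ is within $\tau$ of $|a|^{-1}\Z$. Hence $0.4\le2\tau(1+|a|)$. If $\tau$ is small in terms of $d$, all non-zero vectors of $\Lambda^*$ are therefore so long that $\sum_{a\in\Lambda^*}e^{-2\pi^2|a|^2}\le2$. By Poisson summation, the $\Lambda$-periodisation of the density of $\gamma_d$, and hence that of $\nu$, is at most $2/\det\Lambda$. Thus $0.4\le2\mu_d(S)/\det\Lambda$. It remains to note that $|Q|=\prod_i(2L_i+1)\ge\mu_d(\Pi)/\det\Lambda$.
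\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm lower}]
\emph{The example.} Assume that $R=1$. Fix a typical sequence $z_1,z_2,\dots$ of independent samples from $\nu$. Its empirical measures converge to $\nu$ in the L\'evy-Prokhorov metric, and $\sum_{j\le2n'}|z_j|^2\le6dn'$ for large $n'$. Let $M$ be the diagonal matrix with entries $M_1,\dots,M_d$, where $M_1$ is large in terms of $K$ and $\delta$, and $M_{i+1}=M_1^{d+1}M_i$. Put
\[
v_j=Mz_j/\sqrt{n'}\quad(j\le2n'),\qquad v_j=0\quad(2n'<j\le n).
\]
With probability at least $1/2$ we have $|M^{-1}X_V|\le4\sqrt d$. Also $M^{-1}K\subseteq\sqrt dB_2^d$. Averaging over the translates of $M^{-1}K$ with centres in $5\sqrt dB_2^d$ gives
\begin{align}\label{rho lower}
\rho\ge c^d\mu_d(K)/\det M.
\end{align}
In particular $\rho\ge c(K,\delta)$. If $r>d$, both claimed lower bounds are less than $1$ for large $n'$.

So let $Q$ have rank $r\le d$ and $\delta$-approximate $V$, and put $Q'=\sqrt{n'}M^{-1}Q$. At least half of $z_1,\dots,z_{2n'}$ lie in $Q'+\delta M^{-1}K$. Fix a closed neighbourhood $S$ of $\delta M^{-1}K$ so small that $S\subseteq\tau B_2^d$ and $\mu_d(S)\le2\delta^d\mu_d(K)/\det M$. For large $n'$, uniformly in $Q$, we have $\nu(Q'+S)\ge0.4$. Lemma~\ref{lem lattice}, applied to $Q'$, and~\eqref{rho lower} show that $r=d$ and
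\begin{align}\label{reduce}
|Q|\ge(c/\delta)^d\mu_d(\Pi)/\rho.
\end{align}
Let $a_1,\dots,a_d$ be the basis dual to the generators of $Q'$, so that $\Pi=\{x~|~|\langle x,a_i\rangle|\le L_i,~i\le d\}$. In the orthonormal basis obtained from the $a_i$ by the Gram-Schmidt process,
\begin{align}\label{triangular}
2\Pi=\big\{x~\big|~|x_i-\lambda_i(x_1,\dots,x_{i-1})|\le t_i,~i\le d\big\},\qquad\mu_d(\Pi)=\prod_it_i,
\end{align}
with linear forms $\lambda_i$ and numbers $t_i>0$.

\emph{Proof of Part~\ref{low 1}.} This is a simple case of the volume estimates of Carl and Pajor~\cite{CP88}. By Anderson's inequality, $\gamma_d(2\Pi)\ge\nu(2\Pi)\ge0.4$. Integrating in~\eqref{triangular} over $x_d,\dots,x_1$ in turn gives $0.4\le\prod_i\p(|G_1|\le t_i)$. Hence $\sum_i\p(|G_1|>t_i)\le0.92$, and the $i$-th smallest of $t_1,\dots,t_d$ is at least $c\sqrt{\log(i+1)}$. So $\mu_d(\Pi)\ge(c\sqrt{\log d})^d$, and we conclude by~\eqref{reduce}.

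\emph{Proof of Part~\ref{low 2}.} We may assume that $|Q|\le(\sqrt d/\delta)^d/\rho$. Then $\mu_d(\Pi)\le C(d)$ by~\eqref{reduce}, and $|Q|\le C(K,\delta)\det M$ by~\eqref{rho lower}. Since $\Pi$ is convex and contains $\frac14B_2^d$, it lies in $C(d)B_2^d$.

By hypothesis $M^{-1}\{-h',h'\}^d\subseteq Q'$, where $h'=h\sqrt{n'}$. It follows that $h'\le C(d)M_1$, and that $2h'e_k/M_k\in Q'-Q'$ for every $k$. Thus the $k$-th standard coordinate of each $a_i$ is an integer multiple of $M_k/(2h')$. Let $k(i)$ be the position of the last non-zero coordinate of $a_i$. Then $L_i\ge|a_i|/4\ge c(d)M_{k(i)}/M_1$, and therefore
\begin{align}\label{flag}
\prod_iM_{k(i)}\le C(K,\delta)M_1^d\det M.
\end{align}
Order the $a_i$ so that $k(i)$ is non-decreasing. Linear independence gives $k(i)\ge i$. If one of these inequalities were strict, the left side of~\eqref{flag} would be at least $M_1^{d+1}\det M$. This is impossible for large $M_1$.

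So $k(i)=i$, and with this ordering~\eqref{triangular} holds in the standard basis. The $\zeta_i$ are independent, with symmetric unimodal densities. As before, we get $0.4\le\prod_i\p(|\zeta_1|\le t_i)$. Hence every $t_i$ is at least $1/2$. Moreover $\p(|\zeta_1|>q^{-1/2})\ge0.3q$, so at most $4/q$ of the $t_i$ are at most $q^{-1/2}$. Since $q\ge d^{-2}$,
\[
\mu_d(\Pi)\ge2^{-d}q^{-d/2}q^{2/q}\ge c^d(d/\log d)^{d/2}.
\]
Together with~\eqref{reduce}, this completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm upper}}\label{sec proof upper}

The factor $(\log d)^{d/2}$ comes from the following geometric statement.

\begin{prop}\label{prop net}
Let $d\ge2$, let $K\subseteq B_2^d$ be a quasi-ball, and let $z_1,\dots,z_n\in\R^d$ satisfy $\sum_j\langle z_j,\theta\rangle^2\le n'|\theta|^2$ for all $\theta$. Then there is a GAP $Q$ of rank $d$ with $|Q|\lesssim(\log d)^{d/2}/\mu_d(K)$ such that all but at most $n'/4$ of the $z_j$ lie in $Q+K$.
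\end{prop}

We need a lattice which gives an economical covering by $K$ and has a basis in which the $z_j$ have small coordinates. The usual random lattices, see~\cite{ORW22}, are chosen only for the first property. We use a gaussian dual basis, after stretching a few directions so that points of $K$ are rarely close together.

\begin{lem}\label{lem stretch}
Let $K$ be a quasi-ball with $\mu_d(K)\ge\mu_d(12B_2^d)$, and let $\mathcal T=\{2,4,8,\dots\}\cap[2,d^{1/5}]$. There are a symmetric matrix $D\succeq I$ with $\tr D^2\le3d$, and a random vector $Y\in C(C_K)K$ with density at most $1/\mu_d(K)$, such that for an independent copy $Y'$,
\[
\p\big(|D(Y-Y')|<t/2\big)\le\exp(-d/t^9)\qquad(t\in\mathcal T).
\]
\end{lem}

\begin{proof}
Fix $t\in\mathcal T$. If $K$ contains at least $e^d$ points at mutual distances at least $t^2$, let $S_t$ be such a set and let $E_t=\{0\}$.

Otherwise $K$ is covered by $e^d$ balls of radius $t^2$. One of them meets $K$ in a set $K_t$ with $\mu_d(K_t)\ge\mu_d(4B_2^d)$. By Urysohn's inequality, $h_{K_t}$ has mean at least $4$ on the unit sphere. By averaging, the same is true on the unit sphere of some subspace $E_t$ of dimension $m=\lceil d/t^5\rceil$. Let $S_t$ be a maximal subset of $K_t$ whose projections onto $E_t$ have mutual distances at least $1$. Then $h_{S_t}\ge h_{K_t}-1$ on that sphere. As $S_t$ lies in a ball of radius $t^2$, a standard gaussian vector $g$ in $E_t$ satisfies
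\[
2\sqrt m\le3\,\E|g|\le\E\,h_{S_t}(g)\le t^2\sqrt{2\log|S_t|}.
\]

In both cases $\log|S_t|\ge d/t^9$ and $\dim E_t\le2d/t^5$. Define $D$ by $D^2=I+\sum_{t\in\mathcal T}t^4P_{E_t}$. Then $\tr D^2\le3d$, and the points of $DS_t$ have mutual distances at least $t^2$.

Let $Y=Y_0+\sum_{t\in\mathcal T}Y_t/t$, where $Y_0$ is uniform on $K$, $Y_t$ is uniform on $S_t$, and all are independent. The Aoki-Rolewicz theorem gives $\|\sum x_i\|_K^p\le4\sum\|x_i\|_K^p$ with $p=1/\log_2(2C_K)$. Hence $\|Y\|_K\le C(C_K)$. Given all the other variables, at most one value of $Y_t$ makes $|D(Y-Y')|<t/2$.
\end{proof}

\begin{lem}\label{lem cover}
There is an absolute constant $t_0\ge12$ with the following property. Let $K$ be a quasi-ball with $\mu_d(K)=\mu_d(t_0B_2^d)$, let $D$ be given by Lemma~\ref{lem stretch}, and let $G$ be a $d\times d$ matrix with independent standard gaussian entries. Then with probability at least $0.9$,
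\[
C(C_K)\,GDK+\Z^d=\R^d.
\]
\end{lem}

\begin{proof}
The vector $Z=D(Y-Y')$ has a continuous density $\psi\le1/\mu_d(K)$. Fix $G$, let $\psi_G(x)=\psi(G^{-1}x)/|\det G|$, and let $f$ be the density of $GDY$ on $\R^d/\Z^d$. Then
\[
1\le\int f^2=\sum_{x\in\Z^d}\psi_G(x).
\]
The functions $\E_G\psi_G(x)$ and $\E_Z(2\pi|Z|^2)^{-d/2}e^{-|x|^2/2|Z|^2}$ are both densities of $GZ$. The first is lower semicontinuous, and the second is continuous for $x\ne0$. So the first is at most the second at every $x\ne0$, and
\[
\E\sum_{x\ne0}\psi_G(x)\le\E\,\Theta(|Z|),\qquad\text{where}\quad\Theta(u)=\sum_{x\in\Z^d\setminus\{0\}}(2\pi u^2)^{-d/2}e^{-|x|^2/2u^2}.
\]
We claim that $\E\,\Theta(|Z|)\le1.01$.

Put $\alpha_t=t^9e^{-t^2/16}$. Choose an absolute power of two $T\ge1$ such that the sum of $\alpha_t$ over $t=4T,8T,\dots$ is at most $0.005$. For $u\ge1$, Poisson summation gives $\Theta(u)\le\exp(de^{-u^2})$. So for such $t$, with $a=d/t^9$,
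\[
\E\Big[\big(\Theta(|Z|)-1\big)_+\mathbf 1_{\{t/4\le|Z|<t/2\}}\Big]\le\p\big(|Z|<t/2\big)\big(e^{a\alpha_t}-1\big)\le\alpha_t.
\]
Indeed, if $t\in\mathcal T$, the middle expression is at most $\alpha_tae^{-a/2}$ by Lemma~\ref{lem stretch}, and otherwise $a\le1/16$. Thus the event $|Z|\ge T$ contributes at most $1.005$.

For $u<T$ we have $\Theta(u)\le C(T)^du^{-d}e^{-1/4u^2}$. Using $\psi\le1/\mu_d(t_0B_2^d)$ and polar coordinates, the event $|Z|<T$ contributes at most $(C(T)/t_0)^d$. This is at most $0.005$ for large $t_0$, and the claim follows.

Next, $|\det G|$ is a product of independent $\chi$ variables with $1,\dots,d$ degrees of freedom, so $\E|\det G|^{-1/2}\le C^d(d!)^{-1/4}$. Also $\mu_d(K)\ge(t_0/\sqrt d)^d$. For large $t_0$, the event $\Omega=\{\psi_G(0)\le0.01\}$ therefore has probability at least $0.99$. Hence
\[
\E\Big[\Big(\int f^2-1\Big)\mathbf 1_\Omega\Big]\le1.01+0.01-0.99=0.03,
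\]
and $\int f^2<2$ with probability at least $0.96$.

In that case, by the Cauchy-Schwarz inequality, the image of $C(C_K)GDK$ in the torus has measure greater than $1/2$. Its difference set is then the whole torus. Since $K-K\subseteq2C_KK$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop net}]
Choose $\sigma$ with $\mu_d(\sigma K)=\mu_d(t_0B_2^d)$, so that $1\le\sigma\le Cd^{-1/2}\mu_d(K)^{-1/d}$. Apply Lemma~\ref{lem cover} to $\sigma K$. For every $x$ we have $\E|GDx|_\infty^2\le C(\log d)|Dx|^2$. Also $\sum_j|Dz_j|^2\le3dn'$ and $\sum_i|De_i|^2\le3d$. By Markov's inequality, some invertible $G$ satisfies the conclusion of Lemma~\ref{lem cover} together with
\[
\sum_j|GDz_j|_\infty^2\le Cn'd\log d,\qquad\sum_i|GDe_i|_\infty^2\le Cd\log d.
\]
Put $\Psi=C(C_K)\sigma GD$, so that $\Psi K+\Z^d=\R^d$. There is an integer $1\le L\le C(C_K)\sigma\sqrt{d\log d}$ such that $|\Psi z_j|_\infty\le L/2$ for all but $n'/4$ indices $j$, and $|\Psi y|_\infty\le L/2$ for all $y\in B_2^d$. For each of these $j$, write $\Psi z_j=x+\Psi y$ with $x\in\Z^d$ and $y\in K$. Then $|x|_\infty\le L$. So $Q=\Psi^{-1}(\Z^d\cap[-L,L]^d)$ has the required properties.
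\end{proof}

To pass to general $V$, we separate an arithmetic part, of rank at most $2A/\eps$, from a part to which Proposition~\ref{prop net} applies. We start from the following consequence of~\cite[Theorem~2.9]{NV11}. Its constants affect only how large $n$ must be.

\begin{thm}[\cite{NV11}]\label{thm NV}
Fix $d$, $A>0$ and $0<\eps<1$. If $\rho_\beta^{B_2^d}(X_V)\ge n^{-A}$, then all but at most $n^{\eps}$ elements of $V$ are within Euclidean distance $O(\beta)$ of a GAP of rank $O(1)$ with all $L_i=O(n^A)$. The implied constants depend only on $d$, $A$ and $\eps$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm upper}]
In this proof, constants in $O(\cdot)$ may depend on $K$, $A$ and $\eps$, and $\|t\|$ is the distance from $t$ to $\Z$. The statement is invariant under linear maps. By Lemma~\ref{lem box} we may therefore assume that $R=1$, $N(K,B_\infty^d)\lesssim1$ and $N(B_\infty^d,K)\lesssim1$.

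Some translate of $\frac12B_\infty^d$ then meets $K/(2C_K)$ in a set of volume $\gtrsim1$. The difference set of this intersection lies in $K_0=K\cap B_\infty^d$. Hence $\mu_d(K_0)\gtrsim1$. Note also that $C_{K_0}\le C_K$.

\emph{Step 1: Reduction to vectors of polynomial size.} By Theorem~\ref{thm NV}, for $j$ in a set $J_0$ of all but $n^{\eps/2}$ indices we can write
\[
v_j=Bx_j+w_j,\qquad x_j\in\Z^m,\quad|x_j|,|w_j|\le H.
\]
Here $m=O(1)$, $1\le H\le n^{O(1)}$, and $B:\R^m\to\R^d$ is linear.

Suppose that some non-zero $z\in\Z^m$ has $|z|\le nH$ and $|Bz|\le2nH$, say with $z_m\ne0$. Then
\[
v_j=\sum_{i<m}(z_mx_{ji}-z_ix_{jm})\frac{Be_i}{z_m}+\Big(w_j+\frac{x_{jm}}{z_m}Bz\Big),
\]
which is a representation with parameters $m-1$ and $3nH^2$. After boundedly many such steps there is no such $z$.

Write $\eta_j=2\beta_j-1$ and condition on the signs outside $J_0$. By the last property, an event of the form $\sum_{J_0}\beta_jv_j\in b+K/2$ determines $\sum_{J_0}\beta_jx_j$. It thus confines $\sum_{J_0}\beta_jw_j$ to a translate of $K/2$, which is covered by $\lesssim1$ translates of $B_\infty^d$.

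For $u=(\theta,\xi)\in\R^m\times\R^d$, let $\ell_j(u)=\langle\theta,x_j\rangle+\langle\xi,w_j\rangle$. Bound the indicator of $B_\infty^d$ by $e^{\pi d-\pi|x|^2}$. Fourier inversion on $\Z^m\times\R^d$ and the inequality $|\cos\pi t|\le e^{-\pi\|t\|^2}$ give
\begin{align}\label{fourier}
\rho\lesssim\int_{[0,1]^m\times\R^d}e^{-\pi\Phi(u)}du,\qquad\Phi(u)=\sum_{j\in J_0}\|\ell_j(u)\|^2+|\xi|^2.
\end{align}
As in Hal\'asz's method, let $\mathcal S$ be the part of the domain where $\Phi\le\log^2n$. The rest contributes $O(e^{-\log^2n})$. Since $\rho\ge n^{-A}$, we may restrict the integral in~\eqref{fourier} to $\mathcal S$.

\emph{Step 2: A lattice of bounded rank.} We use a dissociativity argument, as in~\cite{Cha02}. Let $u_1,\dots,u_T\in\mathcal S$ be a maximal family whose $2^T$ subset sums have mutual distances at least $1/(nH)$. The set $\mathcal S$ lies in a ball of radius $O(\log n)$ in bounded dimension, so $T=O(\log n)$. By maximality, every $u\in\mathcal S$ is within $1/(nH)$ of a combination of the $u_i$ with coefficients in $\{0,\pm1\}$.

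Delete the indices $j$ with $\|\ell_j(u_i)\|>n^{-\eps/5}$ for some $i$. There are $O(n^{2\eps/5}\log^3n)\le n^{\eps/2}$ of them. Since $|\ell_j(u)|\le2H|u|$, the remaining indices satisfy $\|\ell_j(u)\|\le n^{-\eps/6}$ for \emph{all} $u\in\mathcal S$. Let $y(u)$ be the vector, indexed by these $j$, of the integers nearest to $\ell_j(u)$.

The vectors $y(u)$, $u\in\mathcal S$, span a space of dimension $O(1)$. Indeed, let $T'=O(1)$ be large enough and take any $u'_1,\dots,u'_{T'}\in\mathcal S$. By the pigeonhole principle there are integers $|a_i|\le n^{\eps/7}$, not all zero, with $|\sum_ia_iu'_i|\le1/(nH)$. Each coordinate of $\sum_ia_iy(u'_i)$ is then an integer of modulus at most $2/n+T'n^{-\eps/42}<1$, and so it vanishes.

Let $W$ be the span of the $y(u)$ and of the vectors $(\langle\theta,x_j\rangle)_j$, $\theta\in\R^m$. As long as $W$, of current dimension $s$, contains a non-zero vector with fewer than $2^{-s-2}n'$ non-zero coordinates, delete these coordinates and restrict $W$ to the others. Each such step lowers $s$, so at most $n'/4$ indices are deleted in total. We end with a set $J$ of at least $n-n'/2$ indices and a subspace $W\subseteq\R^J$, spanned by integer vectors, of dimension $s=O(1)$, such that
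\begin{align}\label{long}
|y|^2\ge2^{-s-2}n'\qquad\text{for all non-zero }y\in W\cap\Z^J.
\end{align}

\emph{Step 3: A gaussian bound for $\rho$.} Put $\mathbf v(\xi)=(\langle\xi,v_j\rangle)_{j\in J}$. For a subspace $U\subseteq\R^J$ spanned by integer vectors, let $\Lambda_U=U\cap\Z^J$, with $\det\{0\}=1$, and let
\[
p(U)=\frac1{\det\Lambda_U}\int_{\R^d}\exp\big(-\pi\,\dist(\mathbf v(\xi),U)^2-\pi|\xi|^2\big)d\xi,
\]
where the distance is Euclidean. Let $U_0=\{(\langle\theta,x_j\rangle)_{j\in J}~|~\theta\in\R^m\}\subseteq W$. The formula
\[
\mathbf q(y)=\min_\xi\big[\dist(\mathbf v(\xi)-y,U_0)^2+|\xi|^2\big]
\]
defines a positive definite quadratic form on $W/U_0$. Completing the square in $\xi$,
\begin{align}\label{square}
\frac1{\det\Lambda_{U_0}}\int_{\R^d}\exp\big(-\pi\,\dist(\mathbf v(\xi)-y,U_0)^2-\pi|\xi|^2\big)d\xi=p(U_0)e^{-\pi\mathbf q(y)}.
\end{align}
For $U_0\subseteq U\subseteq W$, integrate~\eqref{square} over $y\in U/U_0$ with the Haar measure which gives $\Lambda_U/\Lambda_{U_0}$ covolume $1$. Writing $\det_{\mathbf q}$ for the covolume in the metric $\mathbf q$, we obtain
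\begin{align}\label{quotient}
p(U)=p(U_0)/\det\nolimits_{\mathbf q}(\Lambda_U/\Lambda_{U_0}).
\end{align}

Let $\ell(u)=(\ell_j(u))_{j\in J}$, so that $\ell(u)-\mathbf v(\xi)\in U_0$. On $\mathcal S$, the integrand in~\eqref{fourier} is at most $\sum_{y\in\Lambda_W}\exp(-\pi|\ell(u)-y|^2-\pi|\xi|^2)$, because $y(u)$ restricted to $J$ lies in $\Lambda_W$. For uniform $\theta\in[0,1]^m$, the vector $(\langle\theta,x_j\rangle)_{j\in J}$ is uniform on $U_0/\Lambda_{U_0}$. Integrating first in $\theta$ and then using~\eqref{square}, we get
\begin{align}\label{theta}
\rho\lesssim p(U_0)\sum_{y\in\Lambda_W/\Lambda_{U_0}}e^{-\pi\mathbf q(y)}\le\frac{C(s)\,p(U_0)}{\prod_i\min\{1,\lambda_i\}},
\end{align}
where the $\lambda_i$ are the successive minima of $\Lambda_W/\Lambda_{U_0}$ in the metric $\mathbf q$. The last step uses the standard bound $C(s)\prod_i(1+t/\lambda_i)$ for the number of lattice points of length at most $t$, see~\cite{BHW93}.

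Let $U$ be spanned by $U_0$ and by independent lattice vectors attaining the minima $\lambda_i\le1$. By Hadamard's inequality, \eqref{quotient} and~\eqref{theta},
\begin{align}\label{key}
\rho\lesssim C(s)\,p(U).
\end{align}
We still need a bound on $s$ which does not involve $d$. The $y(u)$ span $W/U_0$ and satisfy $\mathbf q(y(u))\le\log^2n$. So all $\lambda_i\le\log n$, and the same argument gives $\rho\le O(\log^sn)\,p(W)$. By~\eqref{long} and Minkowski's theorem, $p(W)\le1/\det\Lambda_W=O(n^{-\eps s/2})$. Since $\rho\ge n^{-A}$ and $s$ is a bounded integer, $s\le2A/\eps$ for large $n$.

\emph{Step 4: The progression.} Let $s'=\dim U\le s$. Choose a reduced basis $y^{(1)},\dots,y^{(s')}$ of $\Lambda_U$, so that $\prod_i|y^{(i)}|\le C(s)\det\Lambda_U$. Define $g_i\in\R^d$ by $P_U\mathbf v(\xi)=\sum_i\langle\xi,g_i\rangle y^{(i)}$, and put
\[
r_j=v_j-\sum_iy^{(i)}_jg_i,\qquad\Sigma=I+\sum_{j\in J}r_j\otimes r_j.
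\]
Then $\dist(\mathbf v(\xi),U)^2=\sum_j\langle\xi,r_j\rangle^2$, so $1/p(U)=\det\Lambda_U\sqrt{\det\Sigma}$.

Let $Q_1$ be the GAP with generators $g_i$ and lengths $L_i=\lfloor2|y^{(i)}|\sqrt{s/n'}\rfloor$. For each $i$, at most $n'/(4s)$ indices $j$ have $|y^{(i)}_j|>L_i$. Hence $v_j-r_j\in Q_1$ for all but $n'/4$ indices in $J$. By~\eqref{long},
\[
|Q_1|\le\prod_i(2L_i+1)\le C(s)(n')^{-s'/2}\det\Lambda_U.
\]

Since $\delta\le d^{-1/2}$ and $\Sigma\succeq I$, the quasi-ball $\delta\Sigma^{-1/2}K_0$ lies in $B_2^d$. Apply Proposition~\ref{prop net} to it and to the vectors $\sqrt{n'}\,\Sigma^{-1/2}r_j$. Mapping back, we get a GAP $Q_2$ of rank $d$ with
\[
|Q_2|\lesssim\big(\sqrt{\log d}/\delta\big)^d\sqrt{\det\Sigma},
\]
such that $r_j\in Q_2+(\delta/\sqrt{n'})K$ for all but $n'/4$ indices in $J$.

The GAP $Q=Q_1+Q_2$ has rank $r=d+s'\le d+2A/\eps$, and it $\delta$-approximates $V$. Finally,
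\[
|Q|\lesssim C(s)\left(\frac{\sqrt{\log d}}\delta\right)^d\frac{(n')^{(d-r)/2}}{p(U)},
\]
and~\eqref{key} completes the proof.
\end{proof}

\end{document}
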